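# On the Unbounded Controller Order of Polytopic LPV Systems with Inexactly Measured Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states an output-feedback controller needs to stabilize a discrete-time polytopic linear parameter-varying system under arbitrary parameter variation. If the parameter is measured exactly, $n(n+3)/2$ states suffice for a plant of order $n$ whenever causal exponential stabilization is possible. If it is measured with any fixed positive error bound, or not at all, we prove that no bound in terms of the plant dimensions exists for continuous controllers, even nonlinear and time-varying ones. For small $\varepsilon$ and large $c$, two-vertex plants of order 156 that admit the closed-loop estimate $|x_k|\le ce^{-\varepsilon k}|x_0|$ can require order proportional to $\varepsilon^{-1}\ln c$. Up to a constant factor, this is the cost of storing the raw measurements. A proportional lower bound holds for the number of bits of a finite-state controller. We also give a stabilizable plant that no continuous law stabilizes, whatever its memory.

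## 1 Introduction

A discrete-time linear time-invariant (LTI) system can be stabilized by output feedback if and only if it is stabilizable and detectable. Each property has its own Lyapunov test, and the two tests together produce a controller with as many states as the plant [2]. The plant order thus settles in advance how much memory a designer must provide.

We ask what remains of this fact for linear parameter-varying (LPV) systems

$$x_{k+1}=A(p_k)x_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$

with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $y_k\in\mathbb R^{n_y}$ and $p_k\in\mathbb P\subset\mathbb R^{n_p}$.

**Assumption 1.** The set $\mathbb P$ is a polytope and $A$ is affine. The parameter may vary arbitrarily in $\mathbb P$. At time $k$ the controller receives $y_k$ and a reading $\hat p_k\in\mathbb P$ with $|\hat p_k-p_k|\le\Delta$.

The case $\Delta=0$ is gain scheduling. If $\Delta$ is at least the diameter of $\mathbb P$, the reading is useless and we have a robust control problem.

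Meijer, Dolk and Heemels [1] extended the two LTI tests to (1) using poly-quadratic (poly-Q) Lyapunov functions [3]. They found that, for these functions, gains that depend on past parameter values bring no benefit. Observer-based controllers of plant order that tolerate a sufficiently small reading error were designed in [4]. These results leave open how much memory is needed when stabilization is possible but such designs fail.

Several related facts are known. Under state feedback, a static nonlinear law suffices, with or without scheduling [5,6]. For *linear* controllers the plant order is not the end of the story: the order of a stable LTI compensator cannot be bounded by that of the plant [7], and the exact synthesis of linear switching compensators in [8] does not fix the order beforehand. Such statements do not extend automatically to nonlinear controllers. For instance, a switching state-feedback controller with two states stabilizes any compact set of stabilizable LTI systems [9]. For output feedback under bounded disturbances, set-valued observers [10] keep a whole set of states in memory, but this is a sufficient construction and gives no lower bound.

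Our main result, Theorem 2, shows that for every $\Delta>0$ the order required of a continuous controller is unbounded over plants of one fixed size with a single scalar parameter. These plants pass both tests of [1]. The lower bound covers nonlinear time-varying controllers that merely keep the state bounded, and it is sharp up to a constant factor. Theorem 3 shows that continuity itself can be unattainable. Neither phenomenon occurs for $\Delta=0$ (Theorem 1, which we assemble from known tools for comparison). We are not aware of an earlier order lower bound of this kind for nonlinear stabilization of (1).

The proof borrows two ideas. One is the Borsuk–Ulam argument for continuous encoders from nonlinear approximation [11]. The other, from one-way communication and streaming bounds [12,13], is to pose a query only after the data have been compressed. The new step is a fixed-size linear plant that can pose such queries repeatedly and is nevertheless stabilizable for *every* parameter sequence.

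**Notation.** We write $\mathbb N=\{0,1,\dots\}$. The maximum, Euclidean and sum norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$. For symmetric matrices, $\preceq$ is the semidefinite order. The two components of a two-dimensional input are $u^1$ and $u^2$.

## 2 Causal laws and finite-memory controllers

### 2.1 Stability notion

A *causal law* is a sequence of maps $u_k=\mathcal K_k(y_0,\hat p_0,\dots,y_k,\hat p_k)$. It is *continuous* if every $\mathcal K_k$ is. No limit is placed on its memory.

**Definition 1.** Let $c>1$ and $\varepsilon>0$. A causal law is *$(c,\varepsilon)$-stabilizing* if

$$|x_k|\le ce^{-\varepsilon k}|x_0|$$

for all $k$, all $x_0$, and all parameters and readings allowed by Assumption 1. It is *exponentially stabilizing* if this holds for some $(c,\varepsilon)$. It *fails* if there are arbitrarily small $x_0$ for which some admissible parameters and readings make the state unbounded.

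### 2.2 Controller order notion

**Definition 2.** A *controller of order $q$* is a causal law of the form

$$z_{k+1}=F_k(z_k,y_k,\hat p_k),\qquad u_k=K_k(z_k,y_k,\hat p_k),$$

where $z_k$ lies in a subset of $\mathbb R^q$, the initial state $z_0$ is fixed, and $F_k,K_k$ are continuous. A *digital controller with $\beta$ bits* has the form

$$z_{k+1}=F_k(z_k,y_k,\hat p_k),\qquad u_k=K_k(z_{k+1}),$$

where $z_k$ lies in a set of at most $2^\beta$ elements, $z_0$ is fixed, and $F_k,K_k$ are arbitrary.

Some restriction such as continuity or finiteness is necessary, because one real number can hold any finite data record by interleaving digits. Both classes allow arbitrary dependence on time.

## 3 Main results

### 3.1 Upper bounds

We begin with exact readings. The next result combines Kalman filtering under detectability [14] with polyhedral state feedback [5,6].

**Theorem 1.** *Let $\Delta=0$. If some causal law, continuous or not, is exponentially stabilizing for (1), then so is a time-invariant controller of order $n_x(n_x+3)/2$.*

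*Proof.* Let the given law be $(c,\varepsilon)$-stabilizing.

*Observer.* The law keeps $x_0=0$ at rest, so $Bu_k=0$ as long as all outputs have been zero. Hence every input-free solution $\chi$ with $C\chi_0=\dots=C\chi_{k-1}=0$ is a closed-loop solution up to time $k$, and

$$|\chi_k|\le ce^{-\varepsilon k}|\chi_0|. \tag{2}$$

Starting from $\Sigma_0=I$ and $\hat x_0=0$, define

$$\begin{aligned}
N_k&=(\Sigma_k^{-1}+C^\top C)^{-1}, & \Sigma_{k+1}&=A(p_k)N_kA(p_k)^\top+I,\\
L_k&=-A(p_k)N_kC^\top, & \hat x_{k+1}&=A(p_k)\hat x_k+Bu_k+L_k(C\hat x_k-y_k).
\end{aligned}$$

By dynamic programming, $\chi^\top\Sigma_k^{-1}\chi$ is the minimum of $\sum_{j=-1}^{k-1}(\|d_j\|^2+\|C\chi_j\|^2)$ subject to $\chi_{-1}=0$, $\chi_{j+1}=A(p_j)\chi_j+d_j$ and $\chi_k=\chi$.

Suppose $\Sigma_k$ is not bounded uniformly over time and parameter sequences. Then there are such trajectories with $\max_j|\chi_j|=1$ and cost tending to zero. Shift a maximizing time to $0$, extend backwards by zero, and take a diagonal subsequence. The limit is an input-free solution on $j\le0$ with $|\chi_j|\le1=|\chi_0|$ and $C\chi_j=0$ for $j<0$. This contradicts (2). Thus $I\preceq\Sigma_k\preceq\gamma I$ for some $\gamma$.

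The error matrix $M_k=A(p_k)+L_kC=A(p_k)N_k\Sigma_k^{-1}$ satisfies

$$M_k\Sigma_kM_k^\top\preceq\Sigma_{k+1}-I\preceq(1-\gamma^{-1})\Sigma_{k+1}.$$

Consequently $\|\hat x_k-x_k\|^2\le\gamma(1-\gamma^{-1})^k\|x_0\|^2$.

*Feedback.* Choose $T$ with $n_xce^{-\varepsilon T}\le1/2$ and put $\lambda=2^{-1/T}$. For a word $\omega$ of vertices of $\mathbb P$, of length $\ell(\omega)$, let $x_{j,\omega}$ be the closed-loop state reached along $\omega$ from the $j$th unit vector. The symmetric polytope

$$\Omega=\operatorname{conv}\{\pm\lambda^{-\ell(\omega)}x_{j,\omega}: 1\le j\le n_x,\ \ell(\omega)<T\}$$

contains the unit ball of $\|\cdot\|_1$, and therefore also $\lambda^{-T}x_{j,\omega}$ when $\ell(\omega)=T$. For each vertex matrix $A_i$ and each vertex $x$ of $\Omega$, causality then gives an input $u$ with $A_ix+Bu\in\lambda\Omega$.

Triangulate $\partial\Omega$ without new vertices and interpolate these inputs linearly on the resulting cones. This gives continuous maps $\phi_i$ with $\|A_ix+B\phi_i(x)\|_\Omega\le\lambda\|x\|_\Omega$, where $\|\cdot\|_\Omega$ has unit ball $\Omega$. With continuous barycentric coordinates $\xi_i$ on $\mathbb P$, the input $u_k=\sum_i\xi_i(p_k)\phi_i(\hat x_k)$ yields

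$$\|x_{k+1}\|_\Omega\le\lambda\|x_k\|_\Omega+\gamma'\|\hat x_k-x_k\|$$

for a constant $\gamma'$. The controller with state $(\hat x_k,\Sigma_k)$ is therefore exponentially stabilizing. ∎

For inexact readings, one can always store the measurements.

**Proposition 1.** *Let $\Delta\ge0$, suppose that a continuous causal law is $(c,\varepsilon)$-stabilizing, and put $T=\lceil2\varepsilon^{-1}\ln c\rceil$. Then a $T$-periodic controller of order $(n_y+n_p)T$ is $(c,\varepsilon/2)$-stabilizing. Order $n_yT$ suffices if the law ignores the readings. Moreover, some digital controller drives the state to zero exponentially, uniformly over $|x_0|\le1$.*

*Proof.* Restart the law every $T$ steps and store the data of the current period. Each period contracts the state by the factor $ce^{-\varepsilon T}\le e^{-\varepsilon T/2}$. This proves the first two claims.

Over one period, the state depends continuously on $x_0$, the parameters, the readings and any errors added to the outputs. By compactness, rounding the data to a sufficiently fine finite set still gives $|x_T|\le\lambda$ for all $|x_0|\le1$, with some $\lambda<1$. Store the rounded data. In period $i\in\mathbb N$, divide the outputs by $\lambda^i$ and multiply the inputs by $\lambda^i$. ∎

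### 3.2 Lower bound for inexact readings

In general, this use of memory cannot be improved by more than a constant factor.

**Theorem 2.** *Let $0<\Delta\le1$, $0<\varepsilon\le1/100$ and $c\ge1000/\Delta$, and put $Q=\varepsilon^{-1}\ln(c\Delta)$. There is a system (1) with $\mathbb P=[0,1]$, $n_x=156$, $n_u=2$ and $n_y=7$ that has the following properties.*

*(a) There are constant gains $K$ and $L$ such that each of the families $A(p)+BK$ and $A(p)+LC$, $p\in\mathbb P$, has a common quadratic Lyapunov function. In particular, the system is poly-Q stabilizable and poly-Q detectable in the sense of [1].*

*(b) A continuous causal law that ignores the readings is $(c,\varepsilon)$-stabilizing. Hence a controller of order $7\lceil2\varepsilon^{-1}\ln c\rceil$ is exponentially stabilizing.*

*(c) Every controller of order $q\le Q/120-3$ fails, and so does every digital controller with at most $Q/1000$ bits.*

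The mechanism is as follows. The plant accumulates a sum $\sum_jw_j\vartheta_j$, in which the numbers $w_j$ are visible to the controller and the signs of the $\vartheta_j$ are hidden. Each $\vartheta_j$ determines its predecessor through a quadratic map, so a single real number encodes all the signs. Whenever the plant amplifies the sum, it discloses that number in time for the controller to cancel the effect. To do so, the controller must have kept essentially all the $w_j$.

*Proof.* **The plant.** Put $\rho=e^{-\varepsilon}$, $\mu=\rho^{20}$ and $\Lambda=c/9$. Define

$$\theta_k=2p_k-1,\qquad g_k=p_{k+3}p_{k+4},\qquad h_k=g_kp_{k+5},$$

and the vector $m_k\in\mathbb R^6$ by

$$m_k=\big(g_k,\ \ h_k,\ \ h_k\theta_{k+11},\ \ g_k\theta_{k+7},\ \ g_k(\theta_{k+11}-\theta_{k+9}),\ \ g_k(\Delta\theta_{k+1}-4\theta_{k+9}\theta_{k+11})\big). \tag{3}$$

The plant has scalar signals $v,t,s$, a signal $\eta\in\mathbb R^6$, and output $y_k=(\eta_k,s_k)$. For $k\in\mathbb N$,

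$$\begin{aligned}
\eta_{k+12}&=m_ku^1_k,\\
v_{k+10}&=\mu g_kv_k+(1-\mu)g_k\theta_{k+7}\theta_{k+9}s_k,\\
t_{k+20}&=h_kv_k,\\
s_{k+10}&=\mu s_k+h_k(\Lambda t_k+u^2_k).
\end{aligned} \tag{4}$$

To put (4) in the form (1), consider a *chain* of length $\ell$ with input $\omega_k$:

$$\zeta^1_{k+1}=\omega_k,\qquad \zeta^{i+1}_{k+1}=f_i(p_k)\zeta^i_k\quad(1\le i<\ell),$$

where each $f_i(p)$ is $1$, $p$ or $2p-1$. Its last entry satisfies

$$\zeta^\ell_{k+\ell}=f_1(p_{k+1})\cdots f_{\ell-1}(p_{k+\ell-1})\,\omega_k.$$

Each of $\eta,v,t,s$ is a constant linear combination of last entries of such chains:

- $\eta$ uses eight chains of length 12 with input $u^1$, one for each product in (3) after expanding the brackets;
- $v$ uses two chains of length 10, namely $V_1$ with input $v$ and $V_2$ with input $s$, weighted by $\mu$ and $1-\mu$;
- $t$ uses one chain $W$ of length 20 with input $v$;
- $s$ uses two chains of length 10, namely a pure delay $S_1$ with input $s$ and $S_2$ with input $\Lambda t+u^2$, weighted by $\mu$ and $1$.

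The state $x$ consists of these $96+20+20+20=156$ entries. The matrix $A(p)$ is affine in $p$, and $B$ and $C$ are constant. All chain factors have modulus at most one. Therefore

$$|v_k|\le|x_0|,\quad |s_k|\le2|x_0|\quad(k<10),\qquad |t_k|\le|x_0|\quad(k<20). \tag{5}$$

**Proof of (a).** The feedback $u^1=0$, $u^2=-\Lambda t$ removes the input of $S_2$. The system is then a cascade in the order $S_2,S_1,V_2,V_1,W$, together with the uncoupled chains of $\eta$. Likewise, a constant injection of the output $s$ removes the input of $V_2$ and leaves a cascade in the order $V_2,V_1,W,S_2,S_1$.

In both cases, every diagonal block is a nilpotent weighted shift or a cyclic weighted shift with weights of modulus at most one, one of which equals $\mu<1$. A constant diagonal scaling makes each block a strict Euclidean contraction for all $p$. A further scaling makes the off-diagonal blocks arbitrarily small. This proves (a).

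**Proof of (b).** Iterating the equation for $v$ and using (5) gives

$$t_{k+20}=\sum_j\kappa_{k,j}s_j+r_k,\qquad |r_k|\le\mu^{\lfloor k/10\rfloor}|x_0|. \tag{6}$$

Here $j$ runs over $0\le j<k$ with $j\equiv k\pmod{10}$, and

$$\kappa_{k,j}=(1-\mu)\mu^{(k-j)/10-1}\,h_k\,g_{k-10}g_{k-20}\cdots g_j\,\theta_{j+7}\theta_{j+9}.$$

We claim that $\kappa_{k,j}$ is determined by $m_j,m_{j+10},\dots,m_k$. These vectors contain $h_k$ and all the factors $g_l$. If one of these numbers vanishes, then $\kappa_{k,j}=0$. Otherwise $g_k\ne0$ as well, and the second and third entries of $m_k$ give $\theta_{k+11}$. Whenever $g_l\neq0$ and $\theta_{l+11}$ is known, the last three entries of $m_l$ give $\theta_{l+7}$, $\theta_{l+9}$ and $\theta_{l+1}=\theta_{(l-10)+11}$. Backward induction over $l=k,k-10,\dots,j$ proves the claim.

By Lemma 2 in the Appendix, there is a bounded continuous function $\hat\kappa_{k,j}$, defined on the whole space, with

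$$\kappa_{k,j}=\hat\kappa_{k,j}(m_j,m_{j+10},\dots,m_k).$$

Define the law by

$$u^1_k=\max_{0\le j\le k}\rho^{k-j}|s_j|,\qquad u^2_k=-\Lambda\hat t_k-\mu s_k,$$

where $\hat t_k=0$ for $k<20$ and

$$\hat t_{k+20}=\sum_j\hat\kappa_{k,j}\Big(\frac{\eta_{j+12}}{u^1_j},\frac{\eta_{j+22}}{u^1_{j+10}},\dots,\frac{\eta_{k+12}}{u^1_k}\Big)s_j.$$

A term with $s_j=0$ is defined to be zero. If $s_j\ne0$, all denominators in that term are positive. Since $\hat\kappa_{k,j}$ is bounded, each term is also continuous at $s_j=0$. The law is therefore continuous and causal.

Along solutions, the quotients equal the vectors $m_l$. By (5), (6) and $\rho^{-58}<2$,

$$|t_k-\hat t_k|\le2\rho^k|x_0|\qquad(k\in\mathbb N).$$

The closed loop satisfies

$$s_{k+10}=(1-h_k)\mu s_k+h_k\Lambda(t_k-\hat t_k),\qquad 0\le h_k\le1,$$

and $|v_{k+10}|\le\mu|v_k|+(1-\mu)|s_k|$. Since $\rho^{10}=\sqrt\mu\in[0.9,1)$, we have

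$$\mu\le\rho^{10},\qquad 2\le3\rho^{10},\qquad 7\mu+3(1-\mu)\le7\rho^{10}.$$

Induction starting from (5) gives

$$|s_k|\le3\Lambda\rho^k|x_0|,\qquad |v_k|\le7\Lambda\rho^k|x_0|.$$

The other two chain inputs obey $|u^1_k|\le3\Lambda\rho^k|x_0|$ and $|\Lambda t_k+u^2_k|\le5\Lambda\rho^k|x_0|$. No chain is longer than 20, so

$$|x_k|\le7\Lambda\rho^{k-20}|x_0|\le c\rho^k|x_0|.$$

Together with Proposition 1, this proves (b).

**Proof of (c).** Put $\Gamma=\Lambda\Delta\ge111$ and $J=\lceil\ln\Gamma/(40\varepsilon)\rceil$. Since $c\Delta\ge1000$, we have $J\ge Q/60>2$. Also $\mu^{J-1}\ge\Gamma^{-1/2}$ and $1-\mu\ge18\varepsilon$, so

$$\tfrac18\Gamma(1-\mu)\mu^{J-1}J\ \ge\ \tfrac{9}{160}\,\Gamma^{1/2}\ln\Gamma\ \ge\ 2. \tag{7}$$

Fix a controller as in (c). Let $x_0$ vanish except for the last entry of $S_1$, which is any nonzero number. Then $s_0\neq0$. We construct parameters and readings that double $|s|$ infinitely often.

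*Step 1: frames.* Put $p_0=\hat p_0=0$ and $p_1=\hat p_1=1/2$. For $k\in10\mathbb N$, *frame $k$* is the block

$$(p_{k+2},\dots,p_{k+11})=\Big(0,\ 1,\ 1,\ \tau,\ 0,\ \tfrac{1+w}2,\ 0,\ \tfrac{1+\vartheta}2,\ 0,\ \tfrac{1+\vartheta}2\Big).$$

We are free to choose $\tau\in\{0,1\}$, $w\in[-1,1]$ and $\sigma\in\{-1,1\}$, and we set

$$\vartheta=\frac\sigma2\sqrt{\Delta(2\Delta+\theta_{k+1})}.$$

Since $\theta_1=0$, induction over frames gives $\Delta/2\le|\vartheta|\le\Delta$. The numbers $\vartheta$ depend only on the signs chosen. The reading is $1/2$ in the two positions containing $\vartheta$ and is exact elsewhere, which is admissible.

The zeros in the frames give the following facts.

1. We have $g_k=1$, $h_k=\tau$, $\theta_{k+7}\theta_{k+9}=w\vartheta$, and $h_l=0$ for $k<l<k+10$.
2. If $\tau=0$, then $m_k=(1,0,0,w,0,-2\Delta^2)$ and $m_l=0$ for $k<l<k+10$.
3. If $\tau=1$, then $m_k$ and $m_{k+1}$ are determined by frame $k$ and $\theta_{k+1}$, and $m_l=0$ for $k+1<l<k+10$.

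*Step 2: one round.* Suppose that all frames before $a\in10\mathbb N$ have been fixed. They determine $s_a$ and $v_a$. Put $b=a+10J$. For $0\le j<J$, give frame $a+10j$ the data $\tau=0$, $w_j$ and $\sigma_j$, and call the resulting number $\vartheta_j$. Give frames $b$, $b+10$ and $b+20$ the values $\tau=1,0,1$, respectively, with $w=0$ and $\sigma=1$.

From now on, $w$ and $\sigma$ denote the vectors $(w_j)$ and $(\sigma_j)$. By (4) and fact 1, $s_{a+10j}=\mu^js_a$ for $j\le J$, and

$$v_b=\mu^Jv_a+(1-\mu)\mu^{J-1}s_a\sum_{j=0}^{J-1}w_j\vartheta_j, \tag{8}$$

$$s_{b+30}=\mu s_{b+20}+\Lambda v_b+u^2_{b+20}. \tag{9}$$

The values $s_l$ with $l\le b+9$ depend on neither $w$ nor $\sigma$. By fact 2 and induction on time, all outputs, readings and inputs up to time $b+2$ are independent of $\sigma$. Hence

$$\Psi(w)=\big(z_{b+3},\,u^1_b,\,u^1_{b+1},\,u^2_b\big)$$

is a function of $w\in[-1,1]^J$ alone. For a controller of order $q$, it is a continuous map into $\mathbb R^{q+3}$.

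Now consider the times $b+3\le l\le b+20$. The readings there do not depend on $w$. The signal $\eta_l$ vanishes, except for

$$\eta_{b+12}=m_bu^1_b,\qquad \eta_{b+13}=m_{b+1}u^1_{b+1},$$

where $m_b$ and $m_{b+1}$ depend only on $\sigma$. Since $t_b=h_{b-20}v_{b-20}=0$, we have $s_{b+10}=\mu s_b+u^2_b$. The remaining values with $b+10<l\le b+20$ satisfy $s_l=\mu s_{l-10}$.

Thus $\Psi(w)$ and $\sigma$ determine the controller state at time $b+3$ and all the data it receives from then up to time $b+20$. In particular, they determine $s_{b+20}$ and $u^2_{b+20}$.

*Step 3: two records with the same memory.* We show that there are $w,w'\in[-1,1]^J$ with

$$\Psi(w)=\Psi(w'),\qquad \|w-w'\|_1\ge J/2. \tag{10}$$

For a controller of order $q$, put $d=q+3\le J/2$. Identify the sphere $S^d$ with the real polynomials $P$ of degree at most $d$ whose coefficient vector has Euclidean norm one. At most $d$ of the numbers $P(0),\dots,P(J-1)$ vanish. By compactness, there is $R>0$ such that, for every $P$, at least $J-d$ of them have modulus at least $1/R$.

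Let $w_j(P)$ be $RP(j)$ clipped to $[-1,1]$. The map $P\mapsto w(P)$ is continuous and odd, and $\|w(P)\|_1\ge J-d\ge J/2$. Lemma 1 gives $P$ with $\Psi(w(P))=\Psi(-w(P))$, which proves (10).

For a digital controller, $\Psi(w)$ is determined by $(z_{b+1},z_{b+2},z_{b+3})$. It therefore takes at most $2^{3\beta}<e^{J/8}$ values, where we used $\beta\le Q/1000\le0.06J$. So $\Psi$ is constant on more than $2^Je^{-J/8}$ points of $\{-1,1\}^J$. By Lemma 3, two of them differ in more than $J/4$ positions, which again proves (10).

*Step 4: growth.* Take $w,w'$ from (10) and choose $\sigma$ with $\sigma_j(w_j-w'_j)\ge0$ for all $j$. Use this same $\sigma$ with both $w$ and $w'$. The two solutions then share the numbers $\vartheta_j$ and, by Step 2, also $s_{b+20}$ and $u^2_{b+20}$. By (8) and (9), their values of $s_{b+30}$ differ by at least

$$\Lambda(1-\mu)\mu^{J-1}\cdot\frac\Delta2\cdot\frac J2\cdot|s_a|.$$

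By (7), one of the two satisfies $|s_{b+30}|\ge2|s_a|$. Keep its frames and start the next round at $b+30$.

Repeating this from $a=0$ defines one admissible sequence of parameters and readings along which $s$, and hence $x$, is unbounded. ∎

Proposition 1 and Theorem 2 give matching orders of growth, since $c\ge1000/\Delta^2$ implies $\ln(c\Delta)\ge\frac12\ln c$.

**Corollary 1.** *Let $0<\Delta\le1$, $0<\varepsilon\le1/100$ and $c\ge1000/\Delta^2$. Consider the systems (1) with $\mathbb P=[0,1]$ and $(n_x,n_u,n_y)=(156,2,7)$ that admit a continuous $(c,\varepsilon)$-stabilizing law. Let $q^*$ be the largest, over these systems, of the minimal order of an exponentially stabilizing controller. Then*

$$\frac{\ln c}{240\,\varepsilon}-3<q^*\le8\Big\lceil\frac{2\ln c}{\varepsilon}\Big\rceil.$$

**Remark 1.** With exact readings, part (a) gives an observer-based controller of order 156 for every plant in Theorem 2. The extra memory is thus caused entirely by the inexact reading.

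For $\Delta=1$, $\Lambda=112$ and $\mu=1-2^{-\ell}$ with $\ell\ge3$, the plant is described by $O(\ell)$ bits. A stabilizing controller nevertheless needs a number of states, or of bits, that grows at least proportionally to $2^\ell$.

**Remark 2.** For an unmeasured parameter, the phenomenon persists when the uncertainty is slightly enlarged. Replace the segment $\{A(p):p\in[0,1]\}$ by any matrix polytope that contains it and lies in a sufficiently small neighbourhood of it.

The law in (b) is continuous and positively homogeneous. Its contraction over one period therefore survives, and the periodic controller remains exponentially stabilizing. Part (c) remains true because the old solutions are still admissible. The permitted neighbourhood depends on $\varepsilon$, $c$ and $\Delta$ and may be very small.

### 3.3 Loss of continuity

Proposition 1 assumes that a continuous law exists. For $\Delta=0$ this follows from stabilizability by Theorem 1. For $\Delta>0$ it does not.

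**Theorem 3.** *Let $0<\Delta\le1$. There is a system (1) with $\mathbb P=[-1,1]^4$, $n_x=9$, $n_u=2$ and $n_y=3$ for which some causal law is exponentially stabilizing, but every continuous causal law fails.*

*Proof.* Let $p=(w,\theta,\alpha,\alpha')$ and $y=(s,a,\eta)$. With $+$ denoting the next time step, the plant is

$$\begin{aligned}
s^+&=\alpha e+\alpha'f, & (s')^+&=s, & (s'')^+&=s',\\
a^+&=ws, & \pi^+&=u^1, & e^+&=2a+u^1,\\
\eta^+&=\theta\pi, & v^+&=\theta s'', & f^+&=2v/\Delta+u^2.
\end{aligned}$$

*A stabilizing law.* For $k\ge1$, put $u^1_k=-2a_k$ if $a_k\ne0$, and $u^1_k=s_{k-1}/2$ otherwise. Then $|e_{k+1}|\le|s_{k-1}|/2$, and $u^1_k\neq0$ whenever $s_{k-1}\ne0$.

For $k\ge3$, we have $v_k=\theta_{k-1}s_{k-3}$ and $\eta_k=\theta_{k-1}u^1_{k-2}$, so the data determine $v_k$. Put $u^2_k=-2v_k/\Delta$, and set all inputs not yet specified to zero. Then $f_k=0$ for $k\ge4$, and $|s_{k+2}|\le|s_{k-1}|/2$ for $k\ge3$. Every other state is bounded by a constant times recent values of $|s|$ or, during the first steps, by a constant times $|x_0|$. The law is exponentially stabilizing.

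*Failure of continuous laws.* Suppose that $s_k\ne0$. From time $k$ on, all parameter entries are zero unless stated otherwise. The reading of $\theta$ is always zero, and the other readings are exact. The input $u^1_{k+1}$ is a continuous function $\psi(w)$ of $w=w_k\in[-1,1]$.

If $\psi$ has no zero, choose $w=\pm1$ so that $ws_k$ has the sign of $\psi$. Then $|e_{k+2}|\ge2|s_k|$, and $\alpha_{k+2}=1$ gives $|s_{k+3}|\ge2|s_k|$.

Otherwise choose $w$ with $\psi(w)=0$, so that $\pi_{k+2}=0$. The two choices $\theta_{k+2}=\pm\Delta$ then produce the same data up to time $k+3$, and

$$f_{k+4}=\pm2s_k+u^2_{k+3}.$$

For one of them, $\alpha'_{k+4}=1$ gives $|s_{k+5}|\ge2|s_k|$.

Repeating this from any $x_0$ with $s_0\ne0$ makes the state unbounded. ∎

Table 1 collects the results.

| Parameter reading | Does causal exponential stabilizability imply that a continuous law exists? | Worst-case order when one exists |
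|---|---|---|
| Exact, $\Delta=0$ | Yes (Theorem 1) | At most $n_x(n_x+3)/2$ (Theorem 1) |
| Inexact, $0<\Delta\le1$, or absent | No (Theorem 3) | Unbounded at fixed plant size, of order $\varepsilon^{-1}\ln c$ for small $\varepsilon$ and large $c$ (Corollary 1) |

*Table 1. Controller memory for polytopic LPV systems.*

## 4 Conclusions

Exact knowledge of the parameter allows the past of a polytopic LPV system to be summarized in a number of states that depends only on the plant order. With any positive reading error this fails, and in the worst case a continuous controller needs a fixed fraction of the memory used by storing the measurements. Consequently, every synthesis method that returns continuous controllers of an order bounded by the plant dimensions and the number of vertices must miss some stabilizable plants. We did not optimize the constants or the dimension 156. The smallest plant order at which the phenomenon occurs, and the single-input single-output case, remain open.

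## References

[1] T. J. Meijer, V. S. Dolk and W. P. M. H. Heemels. On poly-quadratic stabilizability and detectability of polytopic LPV systems. arXiv:2602.01337, 2026.

[2] J. P. Hespanha. *Linear Systems Theory*, 2nd ed. Princeton University Press, 2018.

[3] J. Daafouz and J. Bernussou. Parameter dependent Lyapunov functions for discrete time systems with time varying parametric uncertainties. *Systems Control Lett.*, 43:355–359, 2001.

[4] W. P. M. H. Heemels, J. Daafouz and G. Millerioux. Observer-based control of discrete-time LPV systems with uncertain parameters. *IEEE Trans. Automat. Control*, 55:2130–2135, 2010.

[5] F. Blanchini. Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions. *IEEE Trans. Automat. Control*, 39:428–433, 1994.

[6] F. Blanchini and S. Miani. Stabilization of LPV systems: state feedback, state estimation, and duality. *SIAM J. Control Optim.*, 42:76–97, 2003.

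[7] M. C. Smith and K. P. Sondergeld. On the order of stable compensators. *Automatica*, 22:127–129, 1986.

[8] F. Blanchini, S. Miani and F. Mesquine. A separation principle for linear switching systems and parametrization of all stabilizing controllers. *IEEE Trans. Automat. Control*, 54:279–292, 2009.

[9] A. Shakouri, M. Heidema and H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[10] J. S. Shamma and K.-Y. Tu. Set-valued observers and optimal disturbance rejection. *IEEE Trans. Automat. Control*, 44:253–264, 1999.

[11] R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63:469–478, 1989.

[12] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8:21–49, 1999.

[13] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498, 2019.

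[14] B. D. O. Anderson and J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM J. Control Optim.*, 19:20–32, 1981.

[15] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[16] J. R. Munkres. *Topology*, 2nd ed. Prentice Hall, 2000.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

## Appendix: Existing technical lemmas

**Lemma 1** (Borsuk–Ulam theorem [15]). *For every continuous map $f:S^d\to\mathbb R^d$, there is $P\in S^d$ with $f(P)=f(-P)$.*

**Lemma 2** (quotient maps and Tietze extension [16]). *Let $X$ be compact, and let $\Phi:X\to\mathbb R^d$ and $\kappa:X\to[-1,1]$ be continuous. If $\kappa$ is constant on every fibre of $\Phi$, then $\kappa=\hat\kappa\circ\Phi$ for some continuous $\hat\kappa:\mathbb R^d\to[-1,1]$.*

**Lemma 3** (Hoeffding's inequality [17]). *At most $2^Je^{-J/8}$ points of $\{-1,1\}^J$ differ from a given point in at most $J/4$ positions.*
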